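\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{pf}{\smallbreak\noindent{\it Proof. }}{\hfill$\Box$\smallbreak}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\prox}{{\rm prox}}
\newcommand{\fix}{{\rm fix}\,}
\newcommand{\dist}{{\rm dist}}
\newcommand{\amax}{\alpha^{\rm max}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\LARGE\bf Line Search with Optimal Rates\\ for Averaged Operator Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The line search of Giselsson, F\"alt, and Boyd retains the convergence of averaged iteration, but it cannot improve the $1/\sqrt{k}$ worst-case order of the residual. We add a sideways correction to the step and change the acceptance test. With exact search, the residual norm is nonincreasing and satisfies the exact minimax bound at every iteration, simultaneously for all contraction factors and all relaxations of the operator. None of these constants is supplied to the method. When the expensive part of the operator is affine, an iteration applies that part once, and polylogarithmically many cheap trial points bring the guarantee within any prescribed factor of the optimal one.
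\end{abstract}

\section{Introduction}

Forward-backward splitting, Douglas-Rachford splitting, and the alternating direction method of multipliers (ADMM) all look for a fixed point of a nonexpansive operator $S:\reals^n\to\reals^n$. They do so by moving along the residual $r^k=Sx^k-x^k$,
\begin{align}
x^{k+1}=x^k+\alpha_kr^k,
\label{eq:ray}
\end{align}
with a constant step length $\alpha_k=\bar\alpha\in(0,1)$. Giselsson, F\"alt, and Boyd \cite{GFB} allow a longer step whenever it gives a sufficiently smaller residual than the nominal one. They prove that $r^k\to0$ if the set $\fix S$ of fixed points is nonempty, and that $\|r^k\|$ contracts by the factor $1-\bar\alpha+\bar\alpha\delta$ if $S$ is a $\delta$-contraction. They also observe that trial points are nearly free if $S=S_2S_1$ with $S_1$ affine and $S_2$ cheap. Safeguards for quasi-Newton and Anderson steps have since been developed in \cite{SuperMann,ZOB,BianLi}. In all of this work, the global guarantee is essentially inherited from the basic iteration.

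Better global guarantees come from pulling the iterates toward an anchor point, as proposed by Halpern \cite{Halpern}. This gives residuals of order $1/k$ \cite{SabachShtern,Lieder,Kim}. To state the sharpest result, let
\begin{align}
S_\eta=I+\eta(S-I),\qquad
c_k(\delta)=\frac{(1+\delta)\delta^k}{1+\delta+\cdots+\delta^k},
\label{eq:ck}
\end{align}
where $\eta>0$ and $\delta\in[0,1]$. If $S_\eta$ is $\delta$-Lipschitz, then the Halpern iteration of Park and Ryu \cite{ParkRyu}, applied to $S_\eta$ with weights computed from $\delta$, satisfies
\begin{align}
\|r^k\|\leq\frac{c_k(\delta)}{\eta}\,\dist(x^0,\fix S).
\label{eq:PR}
\end{align}
They also prove a matching lower bound. The pair $(\eta,\delta)=(1,1)$ is always valid and gives the factor $2/(k+1)$. Much better pairs often exist, but they are seldom known, and the best one may depend on $k$.

Several methods adapt to one of the two constants. Diakonikolas obtains near-optimal complexity for an unknown cocoercivity constant \cite{Dia20} and for an unknown contraction factor \cite{Dia25}. The adaptive anchoring rule of Suh, Park, and Ryu \cite{SPR} and of He, Xu, Dong, and Mei \cite{HXDM} attains \eqref{eq:PR} for the pair $(1,1)$, and converges linearly under additional assumptions \cite{SPR}. Tran-Dinh, Anh, and Tien \cite{TAT} give linearly convergent Halpern methods for an unknown $\delta<1$, with and without a line search. For the latter method, their bound is $C_\delta\delta^k\|r^0\|$ with $C_\delta$ of order $(1-\delta)^{-2}$.

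In this paper we show that one search method attains \eqref{eq:PR}, with the same constant and at every $k$, for all valid pairs $(\eta,\delta)$ at once. The only restriction is that $\eta$ does not exceed the largest step length allowed in the search, which the user may choose freely. As in \cite{GFB}, and unlike in Halpern's iteration, the residual norm never increases. If earlier iterates are kept as anchors, the bound also holds from each of them, as though the optimally tuned method had been restarted there. We are not aware of an earlier method that attains \eqref{eq:PR} without being given $\eta$ and $\delta$.

These statements are for exact search. With one anchor, an inexact version can be carried out by bisection, at the price of a factor in \eqref{eq:PR} that is arbitrarily close to one, uniformly in $k$, $\eta$, and $\delta$. Our optimality claims refer to the cost model of \cite{GFB}, in which applications of the affine operator $S_1$ are counted. For an operator without this structure, each trial point costs an evaluation of $S$.

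The method combines several known ideas. The step length is set by the orthogonality relation of minimal residual methods for linear equations \cite{SaadSchultz}. Progress is measured by the quantity that determines the anchor weight in \cite{SPR,HXDM}. The use of a low-dimensional search to remove the parameters of an optimal method is known in convex minimization; see Drori and Taylor \cite{DroriTaylor}. The new ingredient is an inequality, Lemma~\ref{lem:potential}, by which a single test certifies optimal progress for all pairs $(\eta,\delta)$.

Section~\ref{sec:method} describes the method and its convergence properties. Section~\ref{sec:cost} bounds the cost of the search and gives the matching lower bound. Sections~\ref{sec:algs} and~\ref{sec:var} treat specific algorithms and variations of the search, and Section~\ref{sec:example} shows by example why \eqref{eq:ray} is not enough. The proofs of the theorems are collected in the appendices.

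\section{The line search method}
\label{sec:method}

\subsection{Line search test}

Throughout, $\|\cdot\|$ is the Euclidean norm, $S$ is nonexpansive unless stated otherwise, and $r(x)=Sx-x$. The parameters are a largest step length $\amax\geq1$ and tolerances $\epsilon_k\geq0$ with
\[
\epsilon:=\sum_{k=0}^\infty\epsilon_k\leq\tfrac14 .
\]
The search is called \emph{exact} if $\epsilon=0$. If $r^k=r(x^k)$ is zero, the method stops, and we let all later iterates equal $x^k$.

Iteration $k$ uses some of the iterates $x^j$, $j\leq k$, as \emph{anchors}. Their index sets satisfy $J_0=\{0\}$ and $J_{k+1}\subseteq J_k\cup\{k+1\}$, so a discarded anchor does not return. The basic choice is $J_k=\{0\}$ for all $k$. For $j\leq k$, define
\begin{align}
p_j^k=\frac{\ip{r^k}{x^k-x^j}}{\|r^k\|^2},\qquad
q_j^k=x^j-x^k+p_j^kr^k .
\label{eq:pq}
\end{align}
The scalar $p_j^k$ says how many residual lengths $x^k$ lies ahead of $x^j$. The vector $q_j^k$ is the part of $x^j-x^k$ orthogonal to $r^k$. Let $W_k$ be the convex hull of $0$ and the vectors $q_j^k$, $j\in J_k$. The next iterate has the form
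\begin{align}
x^{k+1}=x^k+\alpha_kr^k+w^k,\qquad \alpha_k\in(0,\amax],\quad w^k\in W_k .
\label{eq:step}
\end{align}
With one anchor, $w^k=t_kq_j^k$ for some $t_k\in[0,1]$, so only two scalars are to be found.

Let $h_k=\ip{r^{k+1}}{r^k-r^{k+1}}$. A candidate \eqref{eq:step} is \emph{acceptable} if $r^{k+1}=0$ or if all of the following hold:
\begin{align}
&\ip{r^{k+1}}{w^k}\geq0,\label{eq:Ta}\\
&h_k\geq-\epsilon_k\|r^{k+1}\|^2,\label{eq:Tb}\\
&\alpha_k=\amax\quad\text{or}\quad\big(h_k\leq0\text{ and }r^{k+1}\neq r^k\big),\label{eq:Tc}\\
&p_j^{k+1}\geq(1-\epsilon_k)(p_j^k+\alpha_k)\quad\text{for all }j\in J_k.\label{eq:Td}
\end{align}
The method may move to any acceptable candidate. Conditions \eqref{eq:Tb} and \eqref{eq:Tc} ask that the new residual be nearly orthogonal to the change in residual, unless the step length has reached its limit. Condition \eqref{eq:Ta} keeps the correction $w^k$ from being too large, and \eqref{eq:Td} keeps it from being too small.

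\subsection{Convergence analysis}

The proofs for this section are in Appendix~\ref{app:A}. The first result says that the method is well defined.

\begin{thm}
An acceptable candidate exists in every iteration, also when $\epsilon_k=0$. Every acceptable candidate with $r^{k+1}\neq0$ has $\alpha_k\geq\frac12$. Moreover,
\begin{align}
\|r^{k+1}-r^k\|^2+(1-2\epsilon_k)\|r^{k+1}\|^2\leq\|r^k\|^2 ,
\label{eq:mono}
\end{align}
and $\|r^k\|$ converges.
\label{thm:exist}
\end{thm}

In particular, the residual norm is nonincreasing under exact search. Our main result gives its rate of decrease.

\begin{thm}
Suppose that $\fix S\neq\emptyset$. Let $\eta\in(0,\amax]$ and $\delta\in[0,1]$ be any numbers for which $S_\eta$ is $\delta$-Lipschitz. Then, for all $k\geq1$ and $j\in J_{k-1}$,
\begin{align}
\|r^k\|\leq\frac{1}{1-\epsilon}\,\frac{c_{k-j}(\delta)}{\eta}\,\dist(x^j,\fix S).
\label{eq:main}
\end{align}
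If $\delta<1$, then also $(1-\epsilon_k)\|r^{k+1}\|^2\leq\delta^2\|r^k\|^2$ for all $k$.
\label{thm:main}
\end{thm}

The iterates do not depend on $\eta$ or $\delta$, so \eqref{eq:main} can be minimized over $\eta$, $\delta$, and $j$ separately for each $k$. For exact search and $J_k=\{0\}$, the conclusion $r^k\to0$ of \cite[Theorem~2]{GFB} is replaced by
\[
\|r^k\|\leq\frac{2}{k+1}\,\dist(x^0,\fix S).
\]
If $S$ is a $\delta$-contraction, the same iterates satisfy \eqref{eq:PR} with $\eta=1$, and the per-iteration factor $1-\bar\alpha+\bar\alpha\delta$ of \cite[Theorem~5]{GFB} improves to $\delta$.

The next result shows that each long step improves the guarantee in proportion to its length, and that the iterates themselves converge.

\begin{thm}
Suppose that $\fix S\neq\emptyset$. If $k\geq1$, $r^k\neq0$, and $j\in J_{k-1}$, then
\begin{align}
\|r^k\|\leq\frac{\dist(x^j,\fix S)}{\frac12+p_j^k}
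\leq\frac{\dist(x^j,\fix S)}{\frac12+(1-\epsilon)\sum_{i=j}^{k-1}\alpha_i}.
\label{eq:post}
\end{align}
If $J_k=\{0\}$ for all $k$, then $x^k$ converges to a fixed point of $S$.
\label{thm:iter}
\end{thm}

Finally, we drop the assumption that a fixed point exists. The closure of the range of $S-I$ is convex \cite{Pazy}, so it has a unique element $d$ of least norm.

\begin{thm}
Suppose that $J_k=\{0\}$ for all $k$. Then $r^k\to d$.
\label{thm:infeas}
\end{thm}

This includes the case where $\fix S=\emptyset$ and $d=0$, which is not covered by Theorems~2 and~3 of \cite{GFB}.

\begin{rem}
Replacing $S$ by $S_\eta$ and $\amax$ by $\amax/\eta$ leaves the acceptable points unchanged. Therefore the method is well defined, and Theorem~\ref{thm:main} holds, under the Lipschitz assumption on $S_\eta$ alone, even if $S$ is not nonexpansive.
\label{rem:scale}
\end{rem}

\section{Computational cost}
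\label{sec:cost}

Following \cite{GFB}, let $S=S_2S_1$, where $S_1x=Fx+b$ and a product with $F$ costs much more than an evaluation of $S_2$ or a vector operation. Every candidate \eqref{eq:step} is a linear combination of $x^k$, $r^k$, and the anchors. If the images of $x^k$ and of the anchors under $F$ are stored, then the one product $Fr^k$ gives $S_1$ at all candidates, and it also gives $Fx^{k+1}$. Thus $x^k$ and $r^k$ are available after $k+1$ products, as in the basic iteration.

\paragraph{Finding an acceptable point.}
Let $J_k=\{j\}$, write $q=q_j^k$, and fix a positive integer $N$. For a given $\alpha$, we choose $t$ using the function
\[
g(t)=\ip{r(x^k+\alpha r^k+tq)}{q}.
\]
Take $t=0$ if $g(0)\leq0$. Otherwise, take $t=1$ if $g(1)\geq0$. In the remaining case, bisect $[0,1]$ a total of $2N$ times, keeping $g\geq0$ at the left endpoint and $g<0$ at the right endpoint, and take the left endpoint. Let $h(\alpha)$ be the value of $h_k$ at the resulting candidate. Note that $h(0)=0$.

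If $h(\amax)\geq0$, return the candidate for $\amax$. Otherwise, bisect $[0,\amax]$ a total of $N$ times, keeping $h\geq0$ at the left endpoint and $h<0$ at the right endpoint, and return the candidate for the right endpoint. At most $2(N+1)^2$ points are tried.

\begin{thm}
Suppose that $J_k=\{j\}$, $\epsilon_k>0$, and $0<\tau<\|r^k\|$. Let
\[
D=\max\{\|x^k-x^j\|,\ \amax\|r^k\|\},\qquad
N=\left\lceil\log_2\frac{20D^2}{\epsilon_k\tau^2}\right\rceil .
\]
Then the returned point is acceptable or has residual norm at most $\tau$.
\label{thm:bisect}
\end{thm}

Here $\tau$ is the stopping tolerance of the algorithm. To bound $D$ when $J_k=\{0\}$ for all $k$, note that
\begin{align}
x^{k+1}-x^0=(p_0^k+\alpha_k)r^k-(1-t_k)q_0^k
\label{eq:orth}
\end{align}
is an orthogonal sum, so $\|x^{k+1}-x^0\|\leq\|x^k+\alpha_kr^k-x^0\|$. By \eqref{eq:mono}, $\|r^k\|^2\leq\|r^0\|^2/(1-2\epsilon)\leq2\|r^0\|^2$. Hence
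\begin{align}
\|x^k-x^0\|\leq\sqrt2\,k\,\amax\|r^0\| .
\label{eq:growth}
\end{align}
With $\epsilon_k=\epsilon/((k+1)(k+2))$, iteration $k$ therefore needs one product with $F$ and
\[
O\!\left(\log^2\frac{(k+1)\amax\|r^0\|}{\epsilon\tau}\right)
\]
evaluations of $S_2$ and vector operations. This number does not depend on $n$, $\eta$, or $\delta$. For several anchors the search still needs only one product with $F$, but we give no bound on the number of trial points.

\paragraph{A lower bound.}
One might hope that free trial points allow a better bound than \eqref{eq:main}. They do not, since the worst case is attained with $S_2=I$. After evaluating an affine operator at some points, a method knows its values on their affine hull, and we let it return any point of that hull. The following is the lower bound of \cite{ParkRyu}, restated for this model.

\begin{thm}
Let $k\geq1$, $n\geq2k+1$, $\eta>0$, and $\delta\in[0,1]$. Consider a deterministic method that evaluates $S$ at $z^0=x^0=0$ and at adaptively chosen points $z^1,\ldots,z^k$, and returns a point $\hat x$ in the affine hull of $z^0,\ldots,z^k$. There is an affine operator $S$ with a fixed point such that $S_\eta$ is $\delta$-Lipschitz, $x^0\notin\fix S$, and
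\[
\|r(\hat x)\|\geq\frac{c_k(\delta)}{\eta}\,\dist(x^0,\fix S).
\]
This $S$ is nonexpansive if $\eta\geq(1+\delta)/2$.
\label{thm:lower}
\end{thm}

Our method is of this type, with $z^{i+1}=x^0+r^i$. By Theorems~\ref{thm:main} and~\ref{thm:lower} and Remark~\ref{rem:scale}, knowing $(\eta,\delta)$ does not improve the worst case in this model. If the residual of the returned point need not be computed, the tuned method of \cite{ParkRyu} saves one product. Theorems~\ref{thm:bisect} and~\ref{thm:lower} are proved in Appendix~\ref{app:B}.

\begin{rem}
Some form of search is necessary for Theorem~\ref{thm:main}. Let $x^0=0$ and $b\neq0$. The operators $Sx=b$ and $Sx=b-x$ agree at $x^0$. For the first, \eqref{eq:main} with $(\eta,\delta)=(1,0)$ forces $x^1=b$. For the second, $(\eta,\delta)=(\frac12,0)$ forces $x^1=b/2$. So a method that evaluates $S$ only at its iterates cannot satisfy \eqref{eq:main}, even up to a constant factor.
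\end{rem}

\section{Optimization algorithms}
\label{sec:algs}

We illustrate Theorem~\ref{thm:main} on the problem of minimizing $f+g$, where $f$ and $g$ are proper, closed, and convex, and $\prox_{\gamma g}$ is cheap. We assume that the operators below have fixed points, and we state the bounds for exact search with $J_k=\{0\}$.

\subsection{Forward-backward splitting}

Let $f$ be quadratic with Hessian eigenvalues in $[\mu,L]$, let $\gamma\in(0,2/L)$, and let $S=\prox_{\gamma g}(I-\gamma\nabla f)$. The inner operator is affine. The operator $S_\eta$ is nonexpansive for $\eta=2-\gamma L/2$ (see \cite[Section~4.1]{GFB}), and $S$ is $\delta$-Lipschitz for $\delta=\max\{|1-\gamma\mu|,|1-\gamma L|\}$. So any $\amax\geq2$ gives
\[
\|r^k\|\leq\min\left\{\frac{4}{(4-\gamma L)(k+1)},\ c_k(\delta)\right\}\dist(x^0,\fix S).
\]
Any better pair $(\eta,\delta)$ that is valid for the particular instance applies as well.

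\subsection{Douglas-Rachford splitting and ADMM}

Let $R_{\gamma f}=2\prox_{\gamma f}-I$ and $S=R_{\gamma g}R_{\gamma f}$. If $f$ is quadratic, possibly with linear equality constraints, then $R_{\gamma f}$ is affine and an iteration needs one linear solve. ADMM has the same form in a suitable variable \cite[Section~4.3]{GFB}.

Here it matters that $\eta$ is free. If $f$ is smooth and $g$ is strongly convex, $S$ need not be a contraction, but $-S$ is averaged \cite{Gis17}. That is, $S=-(1-\beta)I+\beta U$ for some $\beta\in(0,1)$ and some nonexpansive $U$. For $\eta=1/(2-\beta)$ we get $S_\eta=\frac{\beta}{2-\beta}U$, and thus
\[
\|r^k\|\leq(2-\beta)\,c_k\!\left(\tfrac{\beta}{2-\beta}\right)\dist(x^0,\fix S).
\]
This rate is linear even when the best Lipschitz constant of $S$ is one. In that case, the bound \eqref{eq:PR} with $\eta=1$ is only of order $1/k$.

\section{Line search variations}
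\label{sec:var}

\paragraph{A search over one scalar.}
If only the pairs with $\eta=1$ are of interest, a search along a segment is enough. Let $J_k=\{0\}$ and consider the candidates
\begin{align}
x^{k+1}=x^0+\frac{p_0^k+\alpha_k}{p_0^k+1}\,(Sx^k-x^0),\qquad\alpha_k\in[\tfrac12,1].
\label{eq:segment}
\end{align}
The endpoint $\alpha_k=\frac12$ is the adaptive Halpern step of \cite{SPR,HXDM}, and the other endpoint is $Sx^k$. Accept a candidate if it is a fixed point, or if it satisfies \eqref{eq:Td} and
\begin{align}
\alpha_k=1\quad\text{or}\quad p_0^{k+1}\leq p_0^k+\alpha_k .
\label{eq:segtest}
\end{align}
Appendix~\ref{app:C} shows that such a candidate exists, and that \eqref{eq:main} holds with $\eta=1$ and every Lipschitz constant $\delta\leq1$ of $S$.

\paragraph{Other candidate points.}
The proofs of \eqref{eq:mono}, \eqref{eq:main}, and \eqref{eq:post} use that $w^k$ is orthogonal to $r^k$, but not that $w^k\in W_k$. A point proposed by any other rule, such as Anderson acceleration, can be written as $x^k+\alpha_kr^k+w^k$ with $w^k\perp r^k$. If $\alpha_k\in(0,\amax]$ and \eqref{eq:Ta}--\eqref{eq:Td} hold, it can be accepted without affecting these bounds.

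\paragraph{Other anchors.}
Suppose that the iterates satisfy an error bound $\dist(x^j,\fix S)\leq\kappa\|r^j\|^\nu$ with $\nu\in(0,1]$. Divide the run into rounds, where a round that starts at $j$ ends at the first $k$ with $\|r^k\|\leq\|r^j\|/e$. If $x^j$ is an anchor during its round, then \eqref{eq:main} with $\eta=\delta=1$ shows that the round has at most $2e\kappa\|r^j\|^{\nu-1}/(1-\epsilon)$ iterations. Summing over the rounds, a residual norm of at most $\tau<\|r^0\|$ is reached after
\[
O\big(\kappa\lceil\log(\|r^0\|/\tau)\rceil\big)\ \text{ if }\nu=1,\qquad
O\big(\kappa\tau^{\nu-1}/(1-\nu)\big)\ \text{ if }\nu<1
\]
iterations. These are the orders known for restarted Halpern iteration \cite{ParkRyu,LuYang}. They are obtained with a single anchor that is moved at the end of each round. They are also obtained with $J_k=\{0,\ldots,k\}$, which needs no restart rule and keeps the optimal bound from $x^0$.

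\section{A rotation example}
\label{sec:example}

We do not report numerical experiments. Instead we give an example that can be worked out by hand. Identify $\reals^2$ with the complex plane, and let $Sx=e^{i\varphi}x$ with $\varphi\in(0,\pi)$ and $x^0=1$. The only fixed point is $0$. For every real $\alpha$, we have $|1-\alpha+\alpha e^{i\varphi}|\geq\cos(\varphi/2)$. So, however the step lengths in \eqref{eq:ray} are chosen,
\[
\|r^k\|\geq2\sin(\varphi/2)\cos^k(\varphi/2).
\]
For $\sin^2(\varphi/2)=1/(k+1)$, this is at least $2/\sqrt{e(k+1)}$. The method \eqref{eq:step} with exact search and anchor $x^0$ has $\|r^k\|\leq2/(k+1)$. Hence no change of the acceptance test in \cite{GFB} could give Theorem~\ref{thm:main} without leaving the residual direction.

The effect of the correction is easy to see for $\varphi=\pi/2$. Exact search gives $\alpha_0=\frac12$, $x^1=(\frac12,\frac12)$, $r^1=(-1,0)$, and $q_0^1=(0,-\frac12)$. The line through $x^1$ in the direction $r^1$ misses the origin, but the candidate $x^1+\frac12r^1+q_0^1$ is the fixed point.

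\appendix

\section{Proofs of the results in Section~\ref{sec:method}}
\label{app:A}

When a single iteration is considered, we drop the index $k$ and mark quantities at the candidate point with a prime. Thus $x'=x+\alpha r+w$ with $w\perp r$, and $h=\ip{r'}{r-r'}$. We write $\rho=\|r\|^2$ and $\rho'=\|r'\|^2$.

Expanding the square shows that $S_\eta$ is nonexpansive if and only if
\begin{align}
\eta\|r(z)-r(\tilde z)\|^2\leq-2\ip{z-\tilde z}{r(z)-r(\tilde z)}\quad\text{for all }z,\tilde z .
\label{eq:coco}
\end{align}
We will also use the identities
\begin{align}
\ip{r}{r-r'}=\|r-r'\|^2+h,\qquad \rho-\rho'=\|r-r'\|^2+2h .
\label{eq:hid}
\end{align}
Since $x'-x^j=(p_j+\alpha)r+w-q_j$ and $\ip{r'}{r}=\rho'+h$, we have, for $r'\neq0$,
\begin{align}
\rho'(p_j'-p_j-\alpha)=(p_j+\alpha)h+\ip{r'}{w-q_j}.
\label{eq:pid}
\end{align}
Finally, $p_j^j=0$ and \eqref{eq:Td} imply by induction that $p_j^k\geq0$ for all $j\in J_k$.

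\subsection{Proof of Theorem~\ref{thm:exist}}

We begin with a lower bound on the step length.

\begin{lem}
Suppose that $S_\eta$ is nonexpansive, where $\eta\in(0,\amax]$. A candidate that satisfies \eqref{eq:Ta} and \eqref{eq:Tc} has $\alpha\geq\eta/2$.
\label{lem:step}
\end{lem}
\begin{pf}
This is clear if $\alpha=\amax$. Otherwise $h\leq0$ and $r'\neq r$. By \eqref{eq:coco}, \eqref{eq:Ta}, and \eqref{eq:hid},
\[
\eta\|r-r'\|^2\leq2\alpha\ip{r}{r-r'}-2\ip{w}{r'}\leq2\alpha\|r-r'\|^2 .
\]
Dividing by $\|r-r'\|^2$ gives the claim.
\end{pf}

The choice $\eta=1$ gives $\alpha_k\geq\frac12$. Inequality \eqref{eq:mono} follows from \eqref{eq:hid} and \eqref{eq:Tb}, and it is trivial if $r'=0$. It shows that $\|r^k\|^2\prod_{i<k}(1-2\epsilon_i)$ is nonincreasing. The product converges to a limit of at least $1-2\epsilon>0$, so $\|r^k\|$ converges.

It remains to construct an acceptable candidate. For $\alpha\in[0,\amax]$ and $\sigma\geq0$, call $w\in W$ a \emph{$\sigma$-correction} for $\alpha$ if
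\begin{align}
\ip{r(x+\alpha r+w)}{\tilde w-w}\leq\sigma\quad\text{for all }\tilde w\in W .
\label{eq:corr}
\end{align}
A $0$-correction exists for each $\alpha$. Indeed, let $\Pi_W$ be the projection onto the compact convex set $W$. The map $w\mapsto\Pi_W(w+r(x+\alpha r+w))$ has a fixed point in $W$ by Brouwer's theorem, and such a point satisfies \eqref{eq:corr} with $\sigma=0$.

Let $w_1$ and $w_2$ be $\sigma$-corrections for step lengths $a_1$ and $a_2$, and let $r_1$ and $r_2$ be the residuals at the two candidates. Then \eqref{eq:coco} with $\eta=1$ and \eqref{eq:corr} give
\begin{align}
\|r_1-r_2\|^2\leq2(a_1-a_2)\ip{r}{r_2-r_1}+4\sigma ,
\label{eq:two}
\end{align}
and consequently
\begin{align}
\|r_1-r_2\|\leq2|a_1-a_2|\,\|r\|+2\sqrt\sigma .
\label{eq:lip}
\end{align}
So all $0$-corrections for $\alpha$ give the same residual $\hat r(\alpha)$, and $\hat r$ is continuous. Since $W\perp r$, the vector $0$ is a $0$-correction for $\alpha=0$, and $\hat r(0)=r$. Let $\hat h(\alpha)=\ip{\hat r(\alpha)}{r-\hat r(\alpha)}$.

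If $\hat h(\amax)\geq0$, choose $\alpha=\amax$. Otherwise, let $a$ be the largest number in $[0,\amax]$ with $\hat r(a)=r$. Then $a<\amax$. For $a<\alpha\leq\min\{a+\frac12,\amax\}$, \eqref{eq:two} and \eqref{eq:hid} give
\[
\|\hat r(\alpha)-r\|^2\leq2(\alpha-a)\ip{r}{r-\hat r(\alpha)}
\leq\ip{r}{r-\hat r(\alpha)}=\|\hat r(\alpha)-r\|^2+\hat h(\alpha).
\]
Thus $\hat h\geq0$ on this interval. By continuity we can choose $\alpha\in(a,\amax)$ with $\hat h(\alpha)=0$, and then $\hat r(\alpha)\neq r$.

In both cases, take a $0$-correction $w$ for the chosen $\alpha$. If $r'=0$, the candidate is acceptable. If not, \eqref{eq:Tb} and \eqref{eq:Tc} hold by construction, and $\tilde w=0$ in \eqref{eq:corr} gives \eqref{eq:Ta}. Taking $\tilde w=q_j$ shows that the right-hand side of \eqref{eq:pid} is nonnegative, which gives \eqref{eq:Td}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}

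Let $s=\delta^2$. For $r^k\neq0$, define
\begin{align}
\psi_j^k&=\frac{\|S_\eta x^k-x^j\|^2-s\|x^k-x^j\|^2}{\|r^k\|^2}\notag\\
&=(1-s)\frac{\|x^k-x^j\|^2}{\|r^k\|^2}+2\eta p_j^k+\eta^2 .
\label{eq:psi}
\end{align}
This quantity plays the role of the Lyapunov function in \cite{ParkRyu}. It depends on $\eta$ and $\delta$, so the method cannot evaluate it. The next lemma shows that the test controls it nevertheless.

\begin{lem}
Suppose that $S_\eta$ is $\delta$-Lipschitz, where $\eta\in(0,\amax]$ and $\delta\in[0,1]$, and that $r^{k+1}\neq0$. If $s<1$, then $(1-\epsilon_k)\|r^{k+1}\|^2\leq s\|r^k\|^2$. In all cases $s>0$ and
\begin{align}
\psi_j^{k+1}\geq\eta^2+\frac{1-\epsilon_k}{s}\,\psi_j^k\quad\text{for all }j\in J_k .
\label{eq:rec}
\end{align}
\label{lem:potential}
\end{lem}
\begin{pf}
By Lemma~\ref{lem:step}, $\alpha\geq\eta/2$. If $s=1$, then \eqref{eq:psi} and \eqref{eq:Td} give
\[
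\psi_j'-\eta^2=2\eta p_j'\geq(1-\epsilon_k)(2\eta p_j+\eta^2)=(1-\epsilon_k)\psi_j ,
\]
which is \eqref{eq:rec}.

Now let $s<1$, and introduce
\[
y=x+\eta r,\qquad v=y-x',\qquad G=\eta(2\alpha-\eta)\rho\geq0,\qquad\theta=(1-\epsilon_k)\frac{\rho'}{\rho}>0 .
\]
Since $v=(\eta-\alpha)r-w$ and $w\perp r$, we have $\|x'-x\|^2=G+\|v\|^2$. Further, $S_\eta x'-S_\eta x=\eta r'-v$. Expanding the square and using $\ip{r'}{r}=\rho'+h$ gives
\begin{align}
\|S_\eta x'-S_\eta x\|^2=\|v\|^2+\frac{\rho'}{\rho}G+E,\qquad
E=2\eta\big((\alpha-\eta)h+\ip{r'}{w}\big).
\label{eq:key}
\end{align}
We claim that
\begin{align}
E\geq-\epsilon_k\frac{\rho'}{\rho}G .
\label{eq:E}
\end{align}
By \eqref{eq:Ta}, $E\geq2\eta(\alpha-\eta)h$. If $\alpha<\eta$, then $\alpha<\amax$, so $h\leq0$ by \eqref{eq:Tc}, and $E\geq0$. If $\alpha\geq\eta$, then \eqref{eq:Tb} gives $E\geq-2\eta(\alpha-\eta)\epsilon_k\rho'\geq-\eta(2\alpha-\eta)\epsilon_k\rho'$. This proves \eqref{eq:E}.

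The left-hand side of \eqref{eq:key} is at most $s\|x'-x\|^2=s(G+\|v\|^2)$. Together with \eqref{eq:E}, this yields
\begin{align}
(s-\theta)G\geq(1-s)\|v\|^2 .
\label{eq:A}
\end{align}
If $G=0$, then \eqref{eq:A} gives $v=0$ and hence $x'=x$, which contradicts $\alpha>0$. So $G>0$, and \eqref{eq:A} gives $0<\theta\leq s$. This proves the first claim, and that $s>0$.

Translate so that $x^j=0$. We next show that
\begin{align}
(1-s)\frac{\|x'\|^2}{\theta}+G\geq(1-s)\frac{\|y\|^2}{s}.
\label{eq:B}
\end{align}
If $\theta=s$, then $y=x'$ by \eqref{eq:A}, and \eqref{eq:B} holds. If $\theta<s$, the Cauchy-Schwarz inequality gives
\[
\frac{\|y\|^2}{s}\leq\frac{(\|x'\|+\|v\|)^2}{\theta+(s-\theta)}\leq\frac{\|x'\|^2}{\theta}+\frac{\|v\|^2}{s-\theta},
\]
and \eqref{eq:B} follows from \eqref{eq:A}.

Finally, $2\eta(p_j+\alpha)\rho=G+\|y\|^2-\|x\|^2$. So \eqref{eq:psi}, \eqref{eq:Td}, and \eqref{eq:B} imply
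\begin{align*}
\frac{\rho\,(\psi_j'-\eta^2)}{1-\epsilon_k}
&\geq(1-s)\frac{\|x'\|^2}{\theta}+G+\|y\|^2-\|x\|^2\\
&\geq\frac{\|y\|^2}{s}-\|x\|^2=\frac{\rho\,\psi_j}{s},
\end{align*}
which is \eqref{eq:rec}.
\end{pf}

The last statement of the theorem is contained in the lemma. To prove \eqref{eq:main}, we may assume that $r^k\neq0$, and then $s>0$. Let $m=k-j$ and $\Phi=\sum_{i=0}^ms^{-i}$. We have $j\in J_i$ for $j\leq i<k$, and $\psi_j^j=\eta^2$. Repeated use of \eqref{eq:rec} gives
\[
\psi_j^k\geq\eta^2\Phi\prod_{i=j}^{k-1}(1-\epsilon_i)\geq(1-\epsilon)\eta^2\Phi .
\]
Let $x^\star$ be the fixed point nearest to $x^j$. Put $u=\eta r^k$ and $Q(z)=\|z+u\|^2-s\|z\|^2$. The bound on $\psi_j^k$ and the inequality $\|S_\eta x^k-x^\star\|\leq\delta\|x^k-x^\star\|$ say that
\begin{align}
Q(x^k-x^j)\geq(1-\epsilon)\Phi\|u\|^2,\qquad Q(x^k-x^\star)\leq0 .
\label{eq:Q}
\end{align}

If $s=1$, subtracting these gives $(1-\epsilon)(m+1)\|u\|^2\leq2\ip{x^\star-x^j}{u}$. Since $c_m(1)=2/(m+1)$, this implies \eqref{eq:main}.

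If $s<1$, we use the identity $\|(1-s)z+u\|^2=(1-s)Q(z)+s\|u\|^2$. Since $(1-s)\Phi=s^{-m}-s$, \eqref{eq:Q} and concavity of the square root give
\begin{align*}
\|(1-s)(x^k-x^j)+u\|&\geq\sqrt{(1-\epsilon)s^{-m}+\epsilon s}\;\|u\|\geq\big((1-\epsilon)\delta^{-m}+\epsilon\delta\big)\|u\|,\\
\|(1-s)(x^k-x^\star)+u\|&\leq\delta\|u\| .
\end{align*}
By the triangle inequality,
\[
(1-\delta^2)\|x^j-x^\star\|\geq(1-\epsilon)(\delta^{-m}-\delta)\|u\| .
\]
Since $(1-\delta^2)/(\delta^{-m}-\delta)=c_m(\delta)$, this is \eqref{eq:main}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:iter}}

For $x^\star\in\fix S$, \eqref{eq:coco} with $\eta=1$ gives $\ip{r^k}{x^\star-x^k}\geq\frac12\|r^k\|^2$. Hence $\ip{r^k}{x^\star-x^j}\geq(\frac12+p_j^k)\|r^k\|^2$. By \eqref{eq:Td},
\begin{align}
p_j^k\geq(1-\epsilon)\sum_{i=j}^{k-1}\alpha_i .
\label{eq:plow}
\end{align}
These two inequalities prove \eqref{eq:post}.

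Now let $J_k=\{0\}$ for all $k$. We may assume that the method does not stop and that $x^0=0$. Write $p_k=p_0^k$ and $\rho_k=\|r^k\|^2$. By \eqref{eq:post} and $\alpha_k\geq\frac12$, we have $\sum_k\rho_k<\infty$ and $p_k\rho_k\to0$. Fix $x^\star\in\fix S$ and let $a_k=\|x^k-x^\star\|^2$. By \eqref{eq:pq} and \eqref{eq:step},
\[
x^{k+1}-x^\star=(1-t_k)(x^k-x^\star)-t_kx^\star+(\alpha_k+t_kp_k)r^k .
\]
Take the inner product with $2(x^{k+1}-x^\star)$, and use
\[
2\ip{x^k-x^\star}{x^{k+1}-x^\star}\leq a_k+a_{k+1},\qquad\ip{r^k}{x^{k+1}-x^\star}\leq\alpha_k\rho_k .
\]
The result is
\begin{align}
(1+t_k)a_{k+1}\leq(1-t_k)a_k+t_k\beta_k+2\alpha_k^2\rho_k ,
\label{eq:fejer}
\end{align}
where $\beta_k=2\alpha_kp_k\rho_k-2\ip{x^\star}{x^{k+1}-x^\star}$. We have $\beta_k\leq C+a_{k+1}$ for a constant $C\geq0$, so
\begin{align}
a_{k+1}\leq(1-t_k)a_k+t_kC+2\alpha_k^2\rho_k .
\label{eq:bdd}
\end{align}
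The last term is summable, so the iterates are bounded. Since $r^k\to0$, all their cluster points are fixed points.

If $\sum_kt_k<\infty$, then \eqref{eq:bdd} shows that $a_k$ converges for every $x^\star\in\fix S$. Choosing a cluster point as $x^\star$ gives $a_k\to0$.

If $\sum_kt_k=\infty$, let $x^\star$ be the projection of $0$ onto the closed convex set $\fix S$. Then $\ip{x^\star}{z-x^\star}\geq0$ for every cluster point $z$, so $\limsup_k\beta_k\leq0$. We use the following lemma from \cite{Xu}. If $a_k\geq0$ and $a_{k+1}\leq(1-t_k)a_k+t_k\beta_k+\xi_k$, where $t_k\in[0,1]$, $\sum_kt_k=\infty$, $\limsup_k\beta_k\leq0$, and $\xi_k\geq0$ is summable, then $a_k\to0$. By \eqref{eq:fejer}, it applies here, so $x^k\to x^\star$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:infeas}}

Let $c=\lim_k\|r^k\|$. If $c=0$, then $d=0$ and $r^k\to d$. Suppose that $c>0$. Let $x^0=0$, and use $p_k$ and $\rho_k$ as above. Inequality \eqref{eq:plow} does not need a fixed point, and it gives $p_k\geq(1-\epsilon)k/2$. By \eqref{eq:growth}, $p_k\leq\|x^k\|/\|r^k\|=O(k)$. For $k\geq1$, define
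\[
b_k=\left\|\frac{x^k}{p_k}-r^k\right\|^2=\frac{\|q_0^k\|^2}{p_k^2},\qquad M_k=\frac{\|x^k\|^2}{p_k^2}=\rho_k+b_k .
\]
By \eqref{eq:Td}, \eqref{eq:orth}, and $\alpha_k\geq\frac12$,
\[
(1-\epsilon_k)^2M_{k+1}\leq\frac{\|x^{k+1}\|^2}{(p_k+\alpha_k)^2}
\leq\rho_k+\frac{p_k^2}{(p_k+\alpha_k)^2}\,b_k\leq M_k-\frac{b_k}{2p_k+1}.
\]
Multiply by $\prod_{i<k}(1-\epsilon_i)^2$, which is at least $(1-\epsilon)^2$, and sum over $k$. The terms containing $M_k$ telescope, so $\sum_kb_k/(2p_k+1)<\infty$. Since $p_k=O(k)$, it follows that $b_k\to0$ along a subsequence.

Fix $z\in\reals^n$. By \eqref{eq:coco}, $\ip{x^k-z}{r(z)-r^k}\geq0$. Dividing by $p_k$, which tends to infinity, gives $\ip{r^k}{r(z)}\geq\rho_k-o(1)$ along the subsequence. Therefore $\|r(z)\|\geq c$. Since $z$ was arbitrary, $\|d\|=c$. As $d$ is the projection of $0$ onto a closed convex set that contains $r^k$,
\[
\|r^k-d\|^2\leq\|r^k\|^2-\|d\|^2\to0 .
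\]
This proves the theorem. \hfill$\Box$

\section{Proofs of the results in Section~\ref{sec:cost}}
\label{app:B}

\subsection{Proof of Theorem~\ref{thm:bisect}}

The residual map is $2$-Lipschitz and $\|q\|\leq D$, so $g$ is $2D^2$-Lipschitz. If the inner bisection is run, it therefore ends with $0\leq g(t)\leq\sigma$, where $\sigma=2D^24^{-N}$. In each of the three cases that define $t$, the vector $w=tq$ thus satisfies \eqref{eq:Ta} and is a $\sigma$-correction in the sense of \eqref{eq:corr}.

The returned candidate has $\alpha=\amax$, or $\alpha>0$ and $h<0$. So it satisfies \eqref{eq:Tc}, and $\alpha\geq\frac12$ by Lemma~\ref{lem:step}. Assume that $\rho'>\tau^2$. We first show that
\begin{align}
h\geq-\tfrac12\epsilon_k\rho' .
\label{eq:hsmall}
\end{align}
This is clear if the outer bisection is not run. Otherwise, let $\tilde r$ be the residual of the candidate for the final left endpoint. By \eqref{eq:lip},
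\[
\zeta:=\|r'-\tilde r\|\leq2D2^{-N}+2\sqrt\sigma\leq5D2^{-N}.
\]
For every vector $z$, we have $\ip{z}{r-z}=\frac14\rho-\|z-\frac12r\|^2$. The sign condition at the left endpoint therefore gives $\|\tilde r-\frac12r\|\leq\frac12\|r\|$. Since $\tau<\|r\|\leq D$, we have $2^N\geq5$, and so
\[
-h=\|r'-\tfrac12r\|^2-\tfrac14\rho\leq\zeta\|r\|+\zeta^2\leq10D^22^{-N}\leq\tfrac12\epsilon_k\tau^2 .
\]
This proves \eqref{eq:hsmall}, and hence \eqref{eq:Tb}.

Next, $\sigma\leq2D^22^{-N}\leq\frac14\epsilon_k\rho'$ and $p_j+\alpha\geq\frac12$. So \eqref{eq:pid}, \eqref{eq:corr}, and \eqref{eq:hsmall} give
\[
\rho'(p_j'-p_j-\alpha)\geq-\tfrac12\epsilon_k\rho'(p_j+\alpha)-\sigma\geq-\epsilon_k\rho'(p_j+\alpha),
\]
which is \eqref{eq:Td}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}

We use the cyclic shift construction of \cite{ParkRyu} and the resisting oracle technique of \cite{NY}. For orthonormal vectors $u_0,\ldots,u_k$, let
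\[
Tz=u_0+\delta\Big(\sum_{l=0}^{k-1}\ip{z}{u_l}u_{l+1}-\ip{z}{u_k}u_0\Big),\qquad S=I+\tfrac1\eta(T-I).
\]
Then $S_\eta=T$ is $\delta$-Lipschitz. The Lipschitz constant of $S$ is at most $|1-1/\eta|+\delta/\eta$, which is at most one if $\eta\geq(1+\delta)/2$.

After the method has selected $z^i$, choose $u_i$ orthogonal to $z^1,\ldots,z^i$ and to $u_0,\ldots,u_{i-1}$. This is possible since $n\geq2k+1$. Then $z^i\perp u_l$ for all $l\geq i$, so $Tz^i$ depends only on $u_0,\ldots,u_i$. All answers given to the method are thus consistent with the final operator. The returned point satisfies $\hat x\perp u_k$.

Let $v=\sum_{l=0}^k\delta^{k-l}u_l$. In $\ip{T\hat x-\hat x}{v}$, the terms containing $\ip{\hat x}{u_l}$ with $l<k$ cancel, which leaves $\delta^k$. Hence $\eta\|r(\hat x)\|\geq\delta^k/\|v\|$. The origin is not a fixed point, while
\[
x^\star=\frac{1}{1+\delta^{k+1}}\sum_{l=0}^k\delta^lu_l
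\]
is one, with $\|x^\star\|=\|v\|/(1+\delta^{k+1})$. Therefore
\[
\frac{\eta\|r(\hat x)\|}{\dist(x^0,\fix S)}\geq\frac{\delta^k(1+\delta^{k+1})}{\sum_{l=0}^k\delta^{2l}}=c_k(\delta),
\]
where the last step uses $(1+\delta^{k+1})\sum_{l=0}^k\delta^l=(1+\delta)\sum_{l=0}^k\delta^{2l}$. \hfill$\Box$

\section{The search over one scalar}
\label{app:C}

Let $\eta=1$, $x^0=0$, and $p=p_0^k\geq0$, and use the notation from the proof of Lemma~\ref{lem:potential}. The candidate \eqref{eq:segment} has the form \eqref{eq:step} with $w=\frac{1-\alpha}{p+1}q_0^k$, so the identity \eqref{eq:key} applies. In addition, $v=\frac{1-\alpha}{p+\alpha}x'$. For $r'\neq0$, this gives
\begin{align}
E=-2\Big\langle r'-\frac{\rho'}{\rho}r,\ v\Big\rangle=2\,\frac{1-\alpha}{p+\alpha}\,\rho'\,(p+\alpha-p').
\label{eq:Eseg}
\end{align}

We first show that some candidate is accepted. This is clear if the segment contains a fixed point. Otherwise $p'-p-\alpha$ is a continuous function of $\alpha\in[\frac12,1]$. At $\alpha=\frac12$ we have $G=0$ and $\|v\|=\|x'-x\|$. Nonexpansiveness and \eqref{eq:key} then give $E\leq0$, so $p'-p-\alpha\geq0$ there. Hence this function either has a zero or is positive at $\alpha=1$. In both cases there is a candidate that satisfies \eqref{eq:Td} and \eqref{eq:segtest}, even for $\epsilon_k=0$.

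Now consider any accepted candidate with $r'\neq0$. It has $\alpha\geq\frac12$, and $E\geq0$ by \eqref{eq:segtest} and \eqref{eq:Eseg}. The proof of Lemma~\ref{lem:potential} uses \eqref{eq:Ta}--\eqref{eq:Tc} only to obtain $\alpha\geq\eta/2$ and \eqref{eq:E}. So that lemma, and with it \eqref{eq:main}, holds for $\eta=1$.

\end{document}
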